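# Policy-Driven World Models Need Only Polylogarithmically Many Samples in the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

World models in offline model-based reinforcement learning (MBRL) commonly predict the $d$ coordinates of the next state with a shared backbone and one head per coordinate, such as a Gaussian with learned mean and variance. Existing guarantees for this class need a sample size at least linear in $d$. We show that $\tilde O(\log^5 d)$ samples suffice, with polynomial dependence on the backbone width, horizon, coverage and accuracy. The result holds for every analytic exponential-family head, an unknown backbone, arbitrary bounded rewards and partial coverage. A logarithmic dependence on $d$ is necessary once variances are learned. We also prove that objective mismatch can be exponentially costly in a well-specified model. On one family of problems, every method that freezes a task-agnostic world model and penalty before planning needs $\Omega(\sqrt d)$ samples, while a policy-driven leader–follower method needs $O(\log^6 d)$. The main tool is a debiased world model that behaves like a set of true transitions, even when there are far too few data to estimate the transition law.

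## 1 Introduction and Related Works

Most offline MBRL methods fit a world model, attach an uncertainty penalty, and then plan (Yu et al., 2020; Kidambi et al., 2020). The fitting criterion ignores the policy, which is known as objective mismatch (Lambert et al., 2020). Chen et al. (2025) argue that the model should instead respond to the policy. Following Uehara & Sun (2022) and Rigter et al. (2022), they solve

$$\max_\pi\ \min_{P}\ J(\pi,P)\quad\text{s.t.}\quad \mathbb E_{x\sim \mathcal D}\,\mathrm{KL}\big(\bar P(\cdot|x)\,\|\,P(\cdot|x)\big)\le\epsilon, \tag{1}$$

where $\bar P$ is the maximum likelihood estimator (MLE). Their world model is a network with diagonal Gaussian output.

The theory of (1) requires the whole next state to be predicted accurately in total variation. The radius of Chen et al. for Gaussian models has a factor $d^2$. The bound of Uehara & Sun pays for the entropy of the model class, which is of order $pd$ for $d$ heads on $p$ features. The regret bound of Kakade et al. (2020) for Gaussian dynamics also grows polynomially with $d$. Arguments based on prediction accuracy cannot avoid this, since even a Gaussian with unknown mean takes $\Omega(d)$ samples to learn. **We ask whether a policy-driven world model can find a good policy from far fewer samples than prediction requires, and whether a two-stage method could do the same.**

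Value-aware and policy-aware model losses have been studied by Farahmand et al. (2017), Ayoub et al. (2020), Dann et al. (2026) and Qiao et al. (2026). Changing the loss does not by itself remove $d$ from the usual bounds. If the reward at state $j$ reads coordinate $j$ of the next state, the induced value functions shatter $d$ states. Perdomo et al. (2021) obtain dimension-free bounds for linear control under spectral decay, which we do not assume.

We use several existing ideas.

- The estimator combines one-step estimation, outlier removal (Dunagan & Vempala, 2004), and unbiased estimation of polynomials from independent batches (Nemirovski, 2000; Robins et al., 2008; Nacu & Peres, 2005). Unbiased estimation of a single Gaussian density is classical (Ghurye & Olkin, 1969).
- Its analysis uses the contraction bound of Duchi et al. (2013) and the tensorization of strong data processing inequalities (Ahlswede & Gács, 1976; Raginsky, 2016).
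- The uncertainty set and policy update adapt Xie et al. (2021). The comparison with the uniform policy follows Kearns et al. (1999).
- One lower bound uses moment matching (Lepski et al., 1999).

Our contributions are: (1) a world model whose effective sample size depends only polylogarithmically on $d$; (2) a maximin objective and learning dynamics with global guarantees of the same order; (3) a lower bound showing that $\log d$ is necessary; and (4) an exponential separation from all frozen world models, and from (1) with any radius.

## 2 Background

**Offline Model-based Reinforcement Learning:** Consider an MDP with horizon $H$, state space $\mathcal Y^d$, action space $\mathcal A$, kernels $P_h$, and a known initial law $\rho_0$. Write $x=(s,a)$. The rewards $r_h(x,s')\ge0$ are known and measurable, with $\sum_h\sup r_h\le1$. An unknown reward can be modeled through a coordinate of $s'$. Let $J(\pi)$ be the expected return, let $\rho_h^\pi$ be the law of $x_h$, and put
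$$\mathcal T_hV(x)=\int \big(r_h(x,s')+V(s')\big)\,P_h(ds'|x).$$

For each $h$ we have a training sample and a validation sample. Each contains $N$ transitions with $x\sim\mu_h$ and $s'\sim P_h(\cdot|x)$. All transitions are independent, and $\mu_h$ is unknown. Coverage is measured by
$$C(\pi)=\max_h\ \mathbb E_{\mu_h}\big[(d\rho^\pi_h/d\mu_h)^2\big].$$

**Factored World Models:** A *head* is a minimal exponential family
$$q(y|\theta)=\exp\big(\langle\eta(\theta),T(y)\rangle-\Lambda(\theta)\big),\qquad \theta\in\Theta,\quad T(y)\in\mathbb R^k,$$
where $\Theta\subset\mathbb R^k$ is compact. On a neighborhood of $\Theta$, the link $\eta$ is real analytic and injective, has an invertible Jacobian, and maps into the interior of the natural parameter space. The main example is the Gaussian with $\theta=(\text{mean},\text{log-variance})$. Logistic, softmax (with one logit fixed) and Poisson heads also qualify.

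A *backbone* $\phi=(\psi_h)_{h\le H}$ consists of feature maps into the unit ball of $\mathbb R^p$. We are given a finite class $\mathcal M$ of backbones. For some unknown $\phi^*\in\mathcal M$,
$$P_h(s'|x)=\prod_{j=1}^d q\big(s'_j\,\big|\,W_{h,j}\psi^*_h(x)\big). \tag{2}$$
The unknown matrices $W_{h,j}\in\mathbb R^{k\times p}$ satisfy $\|W_{h,j}\|_F\le B$, where $B\ge1$, and $W_{h,j}\psi_h^*(x)\in\Theta$ for all $x$. No relation among the $d$ heads is assumed. Predicting $s'-s$ instead of $s'$ changes nothing below.

Constants $c,c_0,c_1,\dots$ and those in $O(\cdot)$ depend only on $(q,\Theta)$.

## 3 Theoretical Results

Fix $\delta\in(0,1)$ and set
$$K=\lceil c_0\log(2NdpHB/\delta)\rceil .$$
The dimension enters our upper bounds only through $K$. From a backbone $\phi$ and the training sample of step $h$, Section 5 constructs a probability kernel $\hat P_h^\phi$ and an uncertainty function $u_h^\phi$ with values in $[0,1]$. For the true backbone, $\hat P(\cdot|x)$ is as useful as $1/u(x)$ independent true transitions from $x$. (The proof is in Appendix B.)

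**Theorem 3.1.** *Fix $h$ and let $(\hat P,u)=(\hat P_h^{\phi^*},u_h^{\phi^*})$. There is a $\sigma$-field $\mathcal G$, generated by part of the step-$h$ training sample, such that $u$ is $\mathcal G$-measurable. On an event $\mathcal E_h\in\mathcal G$ of probability at least $1-\delta/(3H)$:*

*(i) $\mathbb E_{\mu_h}u=O(p^2K^5/N)$.*

*(ii) For every $x$, every measurable $f:\mathcal Y^d\to[0,1]$ and every $L\ge1$,*
$$\Pr\Big(|\hat Pf(x)-P_hf(x)|>\sqrt{L\,u(x)}+1/N\ \Big|\ \mathcal G\Big)\le2e^{-L}.$$

We now define the objective. Given $L$, put $\omega=c_1p^2K^5L/N$ and
$$\mathcal T^\phi_hV(x)=\Big[\int \big(r_h(x,s')+V(s')\big)\hat P_h^\phi(ds'|x)-\sqrt{L\,u_h^\phi(x)}-\tfrac1N\Big]_+ .$$
For a Markov policy $\pi$, start from $V_{H+1}^{\pi,\phi}=0$ and set
$$Q^{\pi,\phi}_h=\mathcal T_h^\phi V^{\pi,\phi}_{h+1},\qquad V_h^{\pi,\phi}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^{\pi,\phi}(s,a),\qquad \hat J(\pi,\phi)=\mathbb E_{\rho_0}V_1^{\pi,\phi}.$$
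Let $\ell_h(f,V)$ be the average of $(f(x)-r_h(x,s')-V(s'))^2$ over the validation sample of step $h$. Define
$$\Phi(\pi)=\Big\{\phi:\ \ell_h(\mathcal T^\phi_hV,V)\le\min_{\phi'\in\mathcal M}\ell_h(\mathcal T_h^{\phi'}V,V)+4\omega\ \text{ for all } h,\text{ with }V=V_{h+1}^{\pi,\phi}\Big\},$$
replacing it by $\mathcal M$ if it is empty. The objective is
$$\max_{\pi\in\Pi}\ \min_{\phi\in\Phi(\pi)}\hat J(\pi,\phi). \tag{3}$$
**Here the policy determines both the adversarial model and the test that this model must pass.** (The proof of the next theorem is in Appendix C.)

**Theorem 3.2.** *Let $\Pi$ be a finite class of Markov policies and let $L=\log(12HN|\Pi||\mathcal M|^2/\delta)$. With probability at least $1-\delta$, a solution $\hat\pi$ of (3) satisfies, for all $\pi\in\Pi$,*
$$J(\pi)-J(\hat\pi)\le5H\sqrt{C(\pi)\,\omega}=O\bigg(Hp\sqrt{\frac{C(\pi)K^5L}{N}}\bigg).$$

Thus $N=\tilde O\big(CH^2p^2\log(2|\Pi||\mathcal M|)\log^5d\,/\varepsilon^2\big)$ suffices to compete within $\varepsilon$ with every $\pi\in\Pi$ that has $C(\pi)\le C$. The notation $\tilde O$ hides logarithms of the displayed factors and of $B/\delta$. The action space is arbitrary.

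Some dependence on $d$ is unavoidable, and the variance head alone causes it. (The proof is in Appendix D.)

**Theorem 3.3.** *Take the Gaussian head with $\Theta=[-2,2]^2$. There is a universal $c$ with the following property. Suppose*
$$p\ge c\log(2N)\qquad\text{and}\qquad \log d\ge c\,(1+N/p)\log(2N).$$
*Then there is a problem with $H=1$, two actions, $B=1$, a known backbone and $C(\pi)\le2$ for every $\pi$, on which every algorithm using $N$ transitions has worst-case expected suboptimality at least $1/20$.*

In this range, order $p\log d/\log N$ samples are necessary. In particular, $\frac12\log d$ samples are insufficient for large $d$ and some $p=O(\log\log d)$. No bound that is polynomial in $p$ can therefore be independent of $d$.

## 4 Policy-Driven Adaptation and Its Necessity

Suppose $|\mathcal A|=A$ with $2\le A<\infty$. The following leader–follower dynamics remove the policy class. Start from the uniform policy $\pi^1$ and, for $t=1,\dots,n$, set
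$$\phi^t\in\arg\min_{\phi\in\Phi(\pi^t)}\hat J(\pi^t,\phi),\qquad \pi_h^{t+1}(a|s)\propto\pi^t_h(a|s)\exp\Big(\sqrt{\tfrac{8\log A}{n}}\;Q_h^{\pi^t,\phi^t}(s,a)\Big). \tag{4}$$
The output $\hat\pi$ follows a uniformly chosen $\pi^t$ for the whole episode. (The proof of the next theorem is in Appendix C.)

**Theorem 4.1.** *Let $L=\log(12A^HHNn|\mathcal M|^{n+2}/\delta)$. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le5H\sqrt{C(\pi)\,\omega}+H\sqrt{\frac{\log A}{2n}}.$$

With $n=\lceil2H^2\log A/\varepsilon^2\rceil$, accuracy $\varepsilon$ is reached at

- $N=\tilde O(CH^3p^2\log A\,\log^5d/\varepsilon^2)$ for a known backbone;
- $N=\tilde O(CH^4p^2\log A\,\log|\mathcal M|\,\log^5d/\varepsilon^4)$ for an unknown backbone.

We next compare (4) with two-stage training. A *frozen method* maps $\mathcal M$ and the observed transitions to probability kernels $\hat P_h$ and real penalties $b_h(x)$. It does not use the reward, but it may be randomized, computationally unbounded and unrelated to likelihood. It then plans optimally in $\hat P$ with reward $r-b$. (The proof of the next theorem is in Appendix E.)

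**Theorem 4.2.** *Take the Gaussian head with $\Theta=[-2,2]^2$. There is a universal $c>0$ with the following property. If $1\le N\le c\min\{M,\sqrt d\}$, then every frozen method using $N$ transitions has expected suboptimality at least $c$ on some instance of (2) with*
$$H=p=1,\qquad A=B=2,\qquad|\mathcal M|\le M,\qquad C(\pi)\le2\ \text{ for all }\pi.$$

**With $d=M^2$, frozen methods need $\Omega(\sqrt d)$ samples, while (4) reaches any fixed accuracy with $O(\log^6d)$.** The models $\hat P^\phi_h$ and their penalties do not use the reward. The step that must be driven by the task is therefore the choice of backbone.

Adversarial adaptation inside a likelihood ball is also insufficient, even for a known backbone. (The proof is in Appendix F.)

**Proposition 4.3.** *Take the unit-variance Gaussian head with mean in $[-3,3]$. There are a universal $c>0$ and an instance with $H=p=|\mathcal M|=1$, three actions and $C(\pi)\le3$ with the following property. If $1\le N\le c\sqrt d$, then with probability at least $0.3$, for every $\epsilon\ge0$, every solution of (1) has suboptimality at least $0.1$.*

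## 5 Algorithm: The Debiased World Model

The biases of the $d$ heads can add up. Their random errors, as Lemma B.1 shows, do not. We therefore make the bias of each head exponentially small in $K$, at a cost in variance that is polynomial in $K$.

Fix a step and a backbone, drop their indices, and write $\psi_i=\psi(x_i)$. Put
$$R=c_2\sqrt p\,K,\qquad\tau_0=(c_3KR)^{-2},\qquad\lambda=4^{-K}.$$
The constants $c_2,c_3,c_0,c_1$ are chosen sufficiently large, in that order.

Give $\mathbb R^{k\times p}$ the Frobenius norm, and give multilinear maps the operator norm. A *series* is a sequence $f=(f_l)_{l\ge1}$ of $l$-linear forms on $\mathbb R^{k\times p}$, not necessarily symmetric. Write
$$|f|=\sum_l\|f_l\|R^l,\qquad f(z)=\sum_lf_l[z,\dots,z].$$
Different batches of data have different inputs, so they estimate the same parameter with different nonlinear biases. The next lemma cancels these biases together. (The proof is in Appendix A.)

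**Lemma 5.1.** *For $b=1,\dots,K$, let $F_b(z)=z+\sum_{l\ge2}F_{b,l}[z,\dots,z]$, where $F_{b,l}$ is $l$-linear and*
$$\sum_{l\ge2}\|F_{b,l}\|R^{l-1}\le\frac1{4K}. \tag{5}$$
*For every series $f$ with $|f|<\infty$ there is a series $\tilde f$ of degree at most $K$, depending linearly on $f$, such that $|\tilde f|\le2|f|$ and*
$$\Big|\sum_{l=1}^K\tilde f_l[F_1(z),\dots,F_l(z)]-f(z)\Big|\le2^{1-K}|f|\qquad\text{whenever }\|z\|\le R/2 .$$

**Step 1: Trim and split.** Start with $I=\{1,\dots,N\}$ and maintain $G=\lambda\,\mathrm{Id}+\sum_{i\in I}\psi_i\psi_i^\top$. While some $i\in I$ has $\psi_i^\top G^{-1}\psi_i>\tau_0$, delete it. With the final $G$, set
$$v(x)=G^{-1/2}\psi(x),\qquad v_i=v(x_i),\qquad u(x)=\min\{1,\|v(x)\|^2/\tau_0\}.$$
Using only the inputs, partition $I$ into batches $I_0,\dots,I_K$ such that
$$\tfrac12\mathrm{Id}\preceq G_b:=\lambda G^{-1}+(K+1)\sum_{i\in I_b}v_iv_i^\top\preceq2\,\mathrm{Id}\qquad\text{for all } b. \tag{6}$$
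The remaining steps are carried out separately for each coordinate $j$. Write $y_i$ for coordinate $j$ of $s_i'$.

**Step 2: Pilot estimate.** Let $\bar W$ be an MLE on $I_0$ over
$$\mathcal W=\{W:\|W\|_F\le B,\ W\psi(x)\in\Theta\text{ for all }x\}.$$
Backbones with empty $\mathcal W$ are discarded in advance. Put $\bar\theta_i=\bar W\psi_i$.

**Step 3: Batch statistics.** Let $m(\theta)=\mathbb E_\theta T$, and let $m_l(\theta)$ be its $l$-th Taylor coefficient. For $1\le b\le K$ and $l\ge2$, define
$$Z_b=(K+1)\sum_{i\in I_b}m'(\bar\theta_i)^{-1}\big(T(y_i)-m(\bar\theta_i)\big)v_i^\top G_b^{-1},\qquad\bar Z_b=Z_b\mathbf 1\{\|Z_b\|\le R\},$$
$$F_{b,l}[z_1,\dots,z_l]=(K+1)\sum_{i\in I_b}m'(\bar\theta_i)^{-1}m_l(\bar\theta_i)[z_1v_i,\dots,z_lv_i]\,v_i^\top G_b^{-1}.$$

**Step 4: Correct the density.** Fix $x$ and let $q_0=q(\cdot|\bar W\psi(x))$. Call $y$ *typical* if $\|T(y)\|\le cK$, with $c$ from (F1) in Appendix B. If $\|v(x)\|^2\le\tau_0$ and $y$ is typical, apply Lemma 5.1 to the series of
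$$f(z)=\frac{q(y\,|\,\bar W\psi(x)+zv(x))}{q_0(y)}-1, \tag{7}$$
and set $\Delta(y)=\sum_{l\le K}\tilde f_l[\bar Z_1,\dots,\bar Z_l]$. Otherwise set $\Delta(y)=0$. Finally, define
$$\hat q_j(y|x)=q_0(y)\big(1+\Delta(y)-\mathbb E_{q_0}\Delta\big),\qquad\hat P(s'|x)=\prod_j\hat q_j(s'_j|x).$$
Appendix B shows that, for every backbone and dataset, the partition exists, (5) holds, and $\hat q_j$ is a probability density.

## 6 Conclusion

For factored world models with analytic heads, offline policy optimization is exponentially cheaper in the state dimension than prediction. When the backbone must be learned, policy-driven adaptation attains this saving and no frozen, task-agnostic model does.

The results are statistical, and we do not claim that planning in $\hat P$ is computationally efficient. They assume realizability, conditionally independent coordinates and a fixed compact $\Theta$. Our coverage condition uses density ratios, rather than the model-dependent coefficient of Uehara & Sun. The gap between $p\log d$ and $p^2\log^5d$ remains open.

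## Appendix A. Proof of Lemma 5.1

Put $F_{b,1}=\mathrm{id}$. For a series $g$ of degree at most $K$, define
$$(Sg)_n=\sum_{l\le K}\ \sum_{n_1+\dots+n_l=n}g_l\circ(F_{1,n_1},\dots,F_{l,n_l}),$$
where the $n$ arguments are passed to the inner maps in order. For $\|z\|\le R$, absolute convergence gives $(Sg)(z)=\sum_lg_l[F_1(z),\dots,F_l(z)]$.

The terms with $n_1=\dots=n_l=1$ reproduce $g$. Hence (5) gives
$$|Sg-g|\le\sum_{l\le K}\|g_l\|R^l\big((1+\tfrac1{4K})^l-1\big)\le(e^{1/4}-1)|g|\le\tfrac12|g|.$$
Let $\mathsf P$ denote truncation to degree at most $K$, which does not increase $|\cdot|$. By the Neumann series, $\mathsf PS$ is invertible on series of degree at most $K$, and its inverse has norm at most 2.

Set $\tilde f=(\mathsf PS)^{-1}\mathsf Pf$. Then $|\tilde f|\le2|f|$. The series $S\tilde f-f$ has norm at most $4|f|$ and has no terms of degree at most $K$. Its value at $\|z\|\le R/2$ is therefore at most $4|f|\,2^{-K-1}$ in absolute value. ∎

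## Appendix B. Proof of Theorem 3.1

We begin with three properties of the head. There is $c\ge1$ such that, for all $\theta,\theta'\in\Theta$:

- **(F1)** $\Pr_\theta(\|T\|>t)\le2e^{-t/c}$.
- **(F2)** $\int\sqrt{q(\cdot|\theta)q(\cdot|\theta')}\le e^{-\|\theta-\theta'\|^2/c}$ and $|\log q(y|\theta)-\log q(y|\theta')|\le c(1+\|T(y)\|)\|\theta-\theta'\|$.
- **(F3)** The Taylor series of $\eta,\Lambda,m$ at $\theta$ represent these functions within distance $1/c$. Their coefficients of order $l\ge1$ have norm at most $c^l$. Also $\|m'(\theta)^{-1}\|\le c$.

All three follow from compactness. The convex hull of $\eta(\Theta)$ is a compact subset of the interior of the natural parameter space. The log-partition function is analytic near this set and, by minimality, strongly convex on it. The link $\eta$ is bi-Lipschitz on $\Theta$, and $m'=\mathrm{Cov}_\theta(T)\,\eta'$.

The next lemma controls the random error of a product.

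**Lemma B.1.** *Let $0<\beta\le1$. Let $\hat q_1,\dots,\hat q_d$ be independent random densities with $|\hat q_j/q_{0,j}-1|\le\sqrt\beta/2$ for fixed densities $q_{0,j}$. Put $\hat P=\prod_j\hat q_j$ and $P^\circ=\prod_j\mathbb E\hat q_j$. For every measurable $f$ with values in $[0,1]$,*
$$\Pr\big(|\hat Pf-P^\circ f|>t\big)\le2e^{-2t^2/\beta}.$$

*Proof.* Let $\xi_j$ be the randomness of $\hat q_j$, with law $\nu_j$. For any other law $\nu'$ of $\xi_j$,
$$|\mathbb E_{\nu'}\hat q_j-\mathbb E_{\nu_j}\hat q_j|\le\sqrt\beta\,q_{0,j}\,\mathrm{TV}(\nu',\nu_j),\qquad\mathbb E_{\nu_j}\hat q_j\ge q_{0,j}/2 .$$
Bounding KL by $\chi^2$ and then using Pinsker's inequality gives
$$\mathrm{KL}(\mathbb E_{\nu'}\hat q_j\,\|\,\mathbb E_{\nu_j}\hat q_j)\le2\beta\,\mathrm{TV}(\nu',\nu_j)^2\le\beta\,\mathrm{KL}(\nu'\|\nu_j).$$

Put $\nu=\prod_j\nu_j$. Let $\xi$ have an arbitrary joint law $Q$, and draw $Y\sim\hat P$ given $\xi$. By the chain rule,
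$$\mathrm{KL}(Q_Y\|P^\circ)\le\beta\sum_j\mathbb E\,\mathrm{KL}(Q_{\xi_j|Y_{<j}}\|\nu_j)\le\beta\sum_j\mathbb E\,\mathrm{KL}(Q_{\xi_j|\xi_{<j}}\|\nu_j)=\beta\,\mathrm{KL}(Q\|\nu).$$
The second inequality is convexity, since $\xi_j$ and $Y_{<j}$ are independent given $\xi_{<j}$.

The variational formula for KL and Hoeffding's lemma now give, for all real $a$,
$$a\,\mathbb E_Q[\hat Pf-P^\circ f]\le\beta\,\mathrm{KL}(Q\|\nu)+a^2/8.$$
Taking the supremum over $Q$ yields $\log\mathbb E_\nu e^{a(\hat Pf-P^\circ f)/\beta}\le a^2/(8\beta)$. Chernoff's bound finishes the proof. ∎

We now prove the theorem. Call a quantity *negligible* if it is at most $(2NdpBK)^{O(1)}2^{-K/2}$. For large $c_0$, each negligible quantity below is at most $\delta/(6HNd)$.

**The construction is well defined.** Assign the points of $I$ to batches independently and uniformly. Then $G_b-\mathrm{Id}$ is a sum of independent centered matrices of norm at most $K\tau_0$, with matrix variance at most $K\tau_0$. By the matrix Bernstein inequality (Tropp, 2012), (6) fails with probability at most $2p(K+1)e^{-3/(28K\tau_0)}<1$. So a suitable partition exists.

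For $z_1$ and $U$ of unit norm, (6) gives
$$(K+1)\sum_{i\in I_b}\|z_1v_i\|^2\le2,\qquad(K+1)\sum_{i\in I_b}\|UG_b^{-1}v_i\|^2\le2.$$
Pair $F_{b,l}$ with $U$, and use $\|v_i\|^2\le\tau_0$, (F3) and Cauchy–Schwarz. This gives $\|F_{b,l}\|\le2c^{l+1}\tau_0^{(l-1)/2}$. Since $R\sqrt{\tau_0}=1/(c_3K)$, condition (5) holds for large $c_3$.

In (7) we have $f=e^g-1$, where $g$ is the series of the log-likelihood ratio. By (F3), $\|g_l\|\le(1+cK)(c\|v(x)\|)^l$. Since $R\|v(x)\|=\sqrt{u(x)}/(c_3K)$, we get $|g|\le\sqrt{u(x)}/16$ for large $c_3$. The norm $|\cdot|$ is submultiplicative under tensor products, so $|f|\le e^{|g|}-1\le\sqrt{u(x)}/8$. It follows that $|\Delta(y)|\le|\tilde f|\le\sqrt{u(x)}/4$, and so
$$|\hat q_j/q_0-1|\le\sqrt{u(x)}/2. \tag{8}$$
In particular, $\hat q_j$ is a probability density.

**Part (i).** Each deletion multiplies $\det G$ by at most $e^{-\tau_0}$, and $\lambda^p\le\det G\le(\lambda+N)^p$. There are thus at most $3pK/\tau_0$ deletions. Also $\sum_{i\in I}\|v_i\|^2\le p$. Hence
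$$\sum_{i=1}^Nu(x_i)\le4pK/\tau_0=O(p^2K^5).$$
The sets $\{x:\psi(x)^\top U\psi(x)>t\}$, over all matrices $U$ and reals $t$, have VC dimension at most $p^2+1$. By the relative deviation bound (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-e^{-K}$ every such set $E$ satisfies
$$\mu(E)\le2\hat\mu(E)+O(p^2K/N),$$
where $\hat\mu$ is the empirical law of the inputs. Integrating over the level sets of $u$ proves (i).

**The pilot estimate.** Condition on the inputs, and fix a coordinate with true matrix $W$. Let $\mathcal L(W')$ be the log-likelihood ratio of $W'$ to $W$ on $I_0$, and put $D(W')=\sum_{i\in I_0}\|(W'-W)\psi_i\|^2$. By (F2),
$$\mathbb E\,e^{\mathcal L(W')/2}\le e^{-D(W')/c}.$$

The set $\mathcal W$ contains a $1/N$-net of size at most $(1+2BN)^{kp}\le e^{kpK}$. By Markov's inequality and (F1), outside an event of probability $(2N+1)e^{-K}$, all $y_i$ with $i\in I_0$ are typical and every net point satisfies
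$$\mathcal L(W')/2+D(W')/c\le(kp+1)K.$$
Since $\mathcal L(\bar W)\ge0$, (F2) shows that the net point nearest to $\bar W$ has $\mathcal L\ge-O(K)$. Hence $D(\bar W)=O(pK)$.

Put $z=(W-\bar W)G^{1/2}$, so that $W\psi(x)=\bar W\psi(x)+zv(x)$. By (6),
$$\|z\|^2\le2\lambda\|W-\bar W\|^2+2(K+1)D(\bar W)=O(pK^2).$$
Thus $\|z\|\le R/4$ for large $c_2$.

Let $\mathcal G$ be generated by all inputs and by the next states in $I_0$. Let $\mathcal E_h$ be the event that (i) holds and $\|z\|\le R/4$ in all $d$ coordinates. It has probability at least $1-\delta/(3H)$. From now on we condition on $\mathcal G$ and work on $\mathcal E_h$.

**The batch statistics.** Expanding $m(\bar\theta_i+zv_i)$ by (F3) gives
$$\mathbb EZ_b=F_b(z)-\lambda zG^{-1}G_b^{-1}.$$
The last term has norm at most $4B\sqrt\lambda$, which is negligible. By (5), $\|F_b(z)\|\le R/2$.

Each entry of $Z_b-\mathbb EZ_b$ has the form $\sum_ia_i\zeta_i$, where the $\zeta_i$ are independent, centered and uniformly subexponential. By (6), $\sum_ia_i^2\le2(K+1)$ and $|a_i|\le2(K+1)\sqrt{\tau_0}\le1$. Bernstein's inequality bounds the entry by $O(K)$ with probability at least $1-2e^{-K}$. For large $c_2$ we therefore have
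$$\Pr(\|Z_b\|>R)\le2kpe^{-K},\qquad\mathbb E\|Z_b\|^2\le2R^2 .$$
By Cauchy–Schwarz, $\|\mathbb E\bar Z_b-F_b(z)\|$ is negligible.

**Part (ii).** If $u(x)=1$ the claim is trivial, so suppose $u(x)<1$. The batches are independent and each $\tilde f_l$ is multilinear. For typical $y$, this gives
$$\mathbb E\Delta(y)=\sum_{l\le K}\tilde f_l[\mathbb E\bar Z_1,\dots,\mathbb E\bar Z_l].$$
Replace the arguments by $F_b(z)$, one at a time. All arguments have norm at most $R$, so the total change is at most $K|\tilde f|\max_b\|\mathbb E\bar Z_b-F_b(z)\|/R$. Together with Lemma 5.1, this shows that $|\mathbb E\Delta(y)-f(z)|$ is negligible, uniformly over typical $y$.

Now $q_0(y)(1+f(z))=q(y|W\psi(x))$, and the atypical $y$ have mass at most $2e^{-K}$ under both $q_0$ and the true density. Hence $q_0(1+\mathbb E\Delta)$ is negligibly far from the true density in $L^1$. Integrating shows that $\mathbb E\,\mathbb E_{q_0}\Delta$ is negligible too. So $\mathbb E\hat q_j$ is negligibly far from the true density. Summing over the coordinates,
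$$\mathrm{TV}\Big(\prod_j\mathbb E\hat q_j(\cdot|x),\ P_h(\cdot|x)\Big)\le1/N.$$
By (2), the densities $\hat q_j$ are independent given $\mathcal G$. Lemma B.1 with (8) and $\beta=u(x)$ proves (ii). If $u(x)=0$, then $\hat P(\cdot|x)$ is not random and the last display suffices. ∎

## Appendix C. Proofs of Theorems 3.2 and 4.1

We treat both theorems through a finite indexed family $\mathcal P$ of Markov policies with two properties:

1. For each $\pi\in\mathcal P$, the rule $\pi_h$ depends only on the training samples of steps $h,\dots,H$.
2. We have $\rho_h^\pi\le\Gamma\nu_h^\pi$ for some $\Gamma\ge1$ and nonrandom probability laws $\nu_h^\pi$.

For Theorem 3.2, take $\mathcal P=\Pi$ and $\Gamma=1$.

For Theorem 4.1, take the policies obtained by running the policy update in (4) on a fixed sequence of fewer than $n$ backbones. There are at most $n|\mathcal M|^n$ sequences, and the family contains every $\pi^t$ with $t\le n$. Property 1 follows by induction on the length of the sequence. Property 2 holds with $\Gamma=A^H$ and the occupancy of the uniform policy.

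In both cases $L\ge\log(12\Gamma HN|\mathcal P||\mathcal M|^2/\delta)$.

**Accuracy of the true backbone.** Fix $(\pi,\phi,h)$ and put $V=V_{h+1}^{\pi,\phi}$. Then $r_h+V\in[0,1]$, and $V$ is independent of the step-$h$ data. Let $E^{\pi,\phi}_h$ be the set of $x$ at which the deviation in Theorem 3.1(ii) occurs for $f=r_h(x,\cdot)+V$. By Fubini's theorem,
$$\mathbb E\big[\mathbf 1_{\mathcal E_h}(\mu_h+\Gamma\nu_h^\pi)(E_h^{\pi,\phi})\big]\le4\Gamma e^{-L}.$$
By Markov's inequality, with probability at least $1-2\delta/3$ all the events $\mathcal E_h$ hold and
$$\sum_{\pi,\phi,h}(\mu_h+\rho_h^\pi)(E_h^{\pi,\phi})\le1/N. \tag{9}$$
Outside $E_h^{\pi,\phi}$,
$$0\le\mathcal T_hV-\mathcal T_h^{\phi^*}V\le2\sqrt{Lu_h^{\phi^*}}+2/N. \tag{10}$$
With Theorem 3.1(i), this gives $\|\mathcal T_h^{\phi^*}V-\mathcal T_hV\|^2_{L^2(\mu_h)}\le\omega$ for large $c_1$.

**Validation.** Condition on all training samples. For $f=\mathcal T_h^{\phi'}V$, put $D=\|f-\mathcal T_hV\|_{L^2(\mu_h)}^2$. The excess squared loss of $f$ over $\mathcal T_hV$ on one transition lies in $[-1,1]$, has mean $D$, and has second moment at most $4D$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$, all $(\pi,\phi,\phi',h)$ satisfy
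$$\big|\ell_h(f,V)-\ell_h(\mathcal T_hV,V)-D\big|\le D/2+6L/N\le D/2+\omega .$$

So $\phi^*$ has empirical excess loss at most $5\omega/2$, and every backbone has empirical excess loss at least $-\omega$. Hence $\phi^*\in\Phi(\pi)$ for all $\pi\in\mathcal P$. For any $\phi\in\Phi(\pi)$, we get $D/2-\omega\le5\omega/2+4\omega$ with $f=Q_h^{\pi,\phi}$, and therefore
$$\|Q_h^{\pi,\phi}-\mathcal T_hV_{h+1}^{\pi,\phi}\|_{L^2(\mu_h)}\le4\sqrt\omega. \tag{11}$$

**Performance.** Let $\pi$ be any policy, let $\pi'\in\mathcal P$, and write $(Q,V)=(Q^{\pi',\phi},V^{\pi',\phi})$. Telescoping along a trajectory of $\pi$ gives
$$J(\pi)-\hat J(\pi',\phi)=\sum_h\mathbb E_{\rho_h^\pi}[\mathcal T_hV_{h+1}-Q_h]+\sum_h\mathbb E_{\rho_h^\pi}[Q_h(s,a)-V_h(s)].$$
The second sum vanishes when $\pi=\pi'$. Taking $\pi=\pi'$ and $\phi=\phi^*$, and using (9) and (10), we obtain
$$J(\pi')\ge\min_{\phi\in\Phi(\pi')}\hat J(\pi',\phi)-1/N. \tag{12}$$
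For $\phi\in\Phi(\pi')$, (11) and Cauchy–Schwarz bound the first sum by $4H\sqrt{C(\pi)\omega}$.

For Theorem 3.2, (12) and the optimality of $\hat\pi$ give
$$J(\pi)-J(\hat\pi)\le J(\pi)-\min_{\phi\in\Phi(\pi)}\hat J(\pi,\phi)+1/N\le4H\sqrt{C(\pi)\omega}+1/N.$$

For Theorem 4.1, take $(\pi',\phi)=(\pi^t,\phi^t)$, apply (12), and average over $t$. At each $(h,s)$, update (4) is exponential weights with payoffs in $[0,1]$. Its average regret against every action is at most $\sqrt{\log A/(2n)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The averaged second sum is thus at most $H\sqrt{\log A/(2n)}$.

Since $1/N\le\sqrt\omega$ and $C(\pi)\ge1$, both theorems follow. ∎

## Appendix D. Proof of Theorem 3.3

**The instance.** There are $2N$ equally likely initial states, and $\mu$ is uniform over these states and the actions $\{0,1\}$. Put
$$\alpha^2=4\log(2N)/p,\qquad D=10^4,\qquad\kappa=\lceil N\alpha^2D^2\rceil,\qquad d'=10\cdot200^\kappa .$$
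For large $c$, the hypotheses give $\alpha D\le1$ and $d\ge2Nd'$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\psi_s\in\mathbb R^p$, one per initial state, with pairwise inner products at most $\alpha$ in absolute value. Set $\psi(s,a)=\psi_s$.

Give each initial state $s$ a block of $d'$ coordinates and an independent uniform bit $\sigma_s$. At input $x$, a coordinate $j$ in block $s$ has mean 0 and log-variance $w_j\langle\psi_s,\psi(x)\rangle$. The $w_j$ are drawn independently from $\nu_{\sigma_s}$. Here $\nu_\sigma$ is the law of $l/\kappa$, where $l\sim\mathrm{Bin}(\kappa,1/2)$ is conditioned to have parity $\sigma$. Thus
$$\nu_0-\nu_1=2^{1-\kappa}\sum_{l=0}^\kappa(-1)^l\binom\kappa l\delta_{l/\kappa}. \tag{13}$$
Unused coordinates are standard normal.

**One transition from $s$ reveals $\sigma_s$.** If $y\sim\mathcal N(0,e^w)$ with $w\in[0,1]$, then $y^{2\kappa}/(2\kappa-1)!!$ has mean $e^{\kappa w}$ and second moment
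$$e^{2\kappa w}\binom{4\kappa}{2\kappa}\Big/\binom{2\kappa}{\kappa}\le(16e^2)^\kappa.$$
By (13), its means under $\nu_0$ and $\nu_1$ differ by $2^{1-\kappa}(e-1)^\kappa$. Average this statistic over block $s$ and threshold at the midpoint. By Chebyshev's inequality, the test errs with probability at most $161^\kappa/d'\le0.1$ under either hypothesis.

Action 0 pays $1/2$. Action 1 pays 1 if the test reports $\sigma_s=0$, and pays 0 otherwise.

**Transitions from other states do not reveal it.** Fix inputs that avoid $s$. The $N$ observations of one coordinate in block $s$ have density
$$p_w(y)=\prod_{i=1}^N\mathcal N(y_i;0,e^{a_iw}),\qquad|a_i|\le\alpha.$$
This is an entire function of $w$. For $|\mathrm{Im}\,w|\le D$, a Gaussian integral gives
$$\int|p_w|=\prod_i\cos(a_i\,\mathrm{Im}\,w)^{-1/2}\le e^{N\alpha^2D^2/2}\le e^{\kappa/2},$$
where we used $-\log\cos t\le t^2$ for $|t|\le1$. By Cauchy's formula, $\|\partial_w^\kappa p_w\|_1\le\kappa!\,D^{-\kappa}e^{\kappa/2}$ for real $w$.

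A $\kappa$-th difference with step $1/\kappa$ equals $\kappa^{-\kappa}$ times an average of the $\kappa$-th derivative. By (13), the two mixtures are therefore within total variation $2^{-\kappa}e^{\kappa/2}D^{-\kappa}\le D^{-\kappa}$. For the whole block, the distance is at most $d'D^{-\kappa}\le0.2$. The other blocks are independent of $\sigma_s$.

Consequently, any algorithm fails to play action $1-\sigma_s$ at $s$ with probability at least $0.4$. Allowing for the error of the test, its expected loss at $s$ is at least $\frac12(0.4)-0.1=0.1$. The inputs avoid $s$ with probability at least $1/2$. The Bayes suboptimality is thus at least $1/20$. ∎

## Appendix E. Proof of Theorem 4.2

**The instance.** There are $M$ equally likely initial states, and $\mu$ is uniform over these states and the actions $\{0,1\}$. Draw independent uniform signs $\sigma_j(s)$ for $j\le M$. Backbone $j$ is $\psi^j(s,a)=a\,\sigma_j(s)$, and the method knows all the signs.

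Independently draw a uniform index $j^*$, a vector $w\sim\mathcal N(0,\mathrm{Id}/d)$, and $\gamma\sim\mathrm{Unif}[0,1]$. The transitions and rewards are
$$s'\sim\mathcal N\big(w\,\psi^{j^*}(x),\mathrm{Id}\big),\qquad r(s,0,s')=\gamma,\qquad r(s,1,s')=\mathbf 1\{\langle w,s'\rangle>0\}.$$
The event $\mathcal F=\{1/2\le\|w\|\le2\}$ has probability at least $1-4/d$. On $\mathcal F$ this is a valid instance of (2).

Condition on the inputs and on an initial state $s$ that does not occur among them. The initial state has this property with probability at least $1/2$. Write $\sigma=\sigma_{j^*}(s)$, and let $\Psi$ be the standard normal distribution function. The true value of action 1 is $Q=\Psi(\sigma\|w\|)$.

**Reduction to a correlation bound.** Up to ties of probability zero, the planner picks action 1 when
$$\gamma<t:=\hat P(\langle w,s'\rangle>0\mid s,1)+\beta,\qquad\beta=b(s,0)-b(s,1).$$
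Clipping $\beta$ to $[-1,1]$ does not change this choice, so assume $t\in[-1,2]$. Let $\bar t$ be $t$ clipped to $[0,1]$. Averaged over $\gamma$, the loss at $s$ is $(\bar t-Q)^2/2$.

On $\mathcal F$ we have $Q\in[0.02,0.98]$, so $|t-Q|\le51|\bar t-Q|$. Always $|t-Q|\le2$. Also $\mathbb E[\sigma Q]=\mathbb E\Psi(\|w\|)-\frac12\ge0.19(1-4/d)$. Hence
$$51\,\mathbb E\big[|\bar t-Q|\mathbf 1_{\mathcal F}\big]\ge0.19-9/d-\mathbb E[\sigma t]. \tag{14}$$

**Bounding the correlation.** Let $Y\in\mathbb R^{N\times d}$ hold the observed next states, and put $v_j=(\psi^j(x_i))_{i\le N}$. The number $N_1=\|v_j\|^2$ does not depend on $j$. Given the signs, $j^*$ and $Y$,
$$w\sim\mathcal N\Big(\frac{Y^\top v_{j^*}}{d+N_1},\ \frac{\mathrm{Id}}{d+N_1}\Big).$$
For $y\ne0$, put $a(y)=Yy/(\|y\|\sqrt{d+N_1})$. Integrating out $w$ gives
$$\mathbb E[\sigma t]=\mathbb E\Big[\sigma_{j^*}(s)\Big(\beta+\int_{y\neq0}\Psi(\langle a(y),v_{j^*}\rangle)\,\hat P(dy|s,1)\Big)\Big].$$

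Given the signs and $j^*$, the columns of $Y$ are independent with law $\mathcal N(0,\mathrm{Id}+v_{j^*}v_{j^*}^\top/d)$. The KL divergence from the law of $Y$ to that of a standard Gaussian matrix is
$$\tfrac d2\big(N_1/d-\log(1+N_1/d)\big)\le N^2/(4d).$$
By Pinsker's inequality, replacing $Y$ with an independent standard Gaussian matrix changes the last expectation by at most $2N/\sqrt d$. After this replacement, $j^*$ is independent of everything the method sees. Averaging over $j^*$ gives
$$\mathbb E[\sigma t]\le\frac{2N}{\sqrt d}+\mathbb E\Big|\frac1M\sum_j\sigma_j(s)\Big|+\mathbb E\sup_{a\in\mathbb R^N}\Big|\frac1M\sum_j\sigma_j(s)\Psi(\langle a,v_j\rangle)\Big|.$$

Since $s$ is unseen, the signs $\sigma_j(s)$ are independent of the vectors $v_j$. Each function $\Psi(\langle a,\cdot\rangle)$ is a mixture of indicators of affine halfspaces in $\mathbb R^N$, a class of VC dimension $N+1$. A class of VC dimension $V$ has Rademacher average $O(\sqrt{V/M})$ on $M$ points (Boucheron et al., 2005, Section 3). Therefore
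$$\mathbb E[\sigma t]=O\big(N/\sqrt d+\sqrt{N/M}\big).$$
For small $c$, the right side of (14) is at least $0.1$. By Jensen's inequality, the expected loss on $\mathcal F$ is at least a universal constant. Some realization of the signs, $j^*$, $w$ and $\gamma$ in $\mathcal F$ attains this bound. ∎

## Appendix F. Proof of Proposition 4.3

Take one initial state, uniform $\mu$, $\psi\equiv1$, and true mean $w=0$. Let $\chi\le d$ be the median of $\chi^2_d$. Actions $0,1,2$ pay
$$\tfrac12,\qquad\mathbf 1\{s'_1\le1\},\qquad\mathbf 1\{\|s'\|^2>\chi\}.$$
Their true values are $\frac12$, $\Psi(1)>0.84$ and $\frac12$.

The MLE $\bar w$ is the sample mean clipped to $[-3,3]^d$. The constraint in (1) is $\|w-\bar w\|\le\sqrt{2\epsilon}$. For small $c$, the dimension $d$ is large. Then, by Chebyshev's inequality, with probability at least $0.3$ we have both $\bar w_1\in[0,1]$ and $\|\bar w\|^2\ge d/(2N)$. Work on this event, and let $\pi_1$ be the probability that a solution of (1) assigns to action 1.

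Suppose $\epsilon\le2$. For small $c$, every feasible $w$ has $\|w\|^2\ge d/(4N)\ge\sqrt d/(4c)$. Under $w$, the variable $\|s'\|^2$ has mean $d+\|w\|^2$ and variance $2d+4\|w\|^2$. So action 2 has worst-case value at least $0.99$. Under $\bar w$, action 1 has value at most $\Psi(1)$. This forces $\pi_1\le0.07$.

Suppose $\epsilon>2$. Then $\bar w+2e_1$ is feasible, and under it the policy has value at most $\pi_1\Psi(-1)+1-\pi_1$. Action 0 guarantees $1/2$, so $\pi_1\le0.6$.

In both cases the suboptimality is at least $0.4\cdot0.34>0.1$. ∎
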